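# Iterated soft shrinkage for Tikhonov functionals with analytic discrepancy: the exact set of exponents that guarantee convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterated soft shrinkage with step size control for non-convex functionals $F+\Phi$ on an infinite-dimensional separable Hilbert space, where $\Phi$ is a weighted $\ell^p$-penalty with $1\le p\le 2$ and weights bounded away from zero. Lorenz, Maass, and Muoi proved strong convergence of a subsequence, assuming mainly that $F$ is bounded below and that $F'$ satisfies a Lipschitz and a compactness condition. We show that if $F$ is also real analytic, and if $p=1$ or $p/(p-1)$ is an even integer, then the whole sequence converges in the norm of the penalty, with finite length and at least an algebraic rate. This set of exponents is exact. For every other $p$ and all weights, we construct an analytic $F$ satisfying the same assumptions for which the iterates accumulate at an entire closed curve of minimizers. This happens for all initial values near the curve outside one hyperplane. For every $p>1$, convergence still holds if $F$ is of class $C^2$ and some accumulation point has corank at most one. The counterexample has corank two.

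**Key words.** nonlinear inverse problems, sparsity constraints, iterated soft shrinkage, Łojasiewicz inequality, convergence of iterates

**AMS subject classifications.** 65K10, 46N10, 65J22, 90C48

## 1. Introduction

Let $K:\mathcal H\to\mathcal H_2$ be a nonlinear operator between real Hilbert spaces, and suppose that $K(u)=f$ has to be solved from perturbed data $f^\delta$. If the solution is expected to be sparse in an orthonormal basis $\{\varphi_k\}_{k\in\mathbb N}$ of $\mathcal H$, a standard regularization is to minimize

$$\frac12\|K(u)-f^\delta\|^2+\Phi(u),\qquad \Phi(u)=\alpha\sum_{k\in\mathbb N}\omega_k|\langle u,\varphi_k\rangle|^p,\tag{1.1}$$

with $\alpha>0$, $\omega_k\ge\omega_{\min}>0$, and $p\in[1,2]$. We allow a general smooth discrepancy $F:\mathcal H\to\mathbb R$ and study

$$\min_{u\in\mathcal H}\ \{\Theta(u):=F(u)+\Phi(u)\}.\tag{1.2}$$

The basic algorithm for (1.2) is iterated soft shrinkage [13]. Lorenz, Maass, and Muoi [20] analyzed it, as the quadratic approximation method, for non-convex $F$ and variable step sizes. Their main result [20, Theorem 3.10] provides a subsequence that converges strongly to a stationary point. It does not say whether the iteration has a limit.

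In finite dimensions, analyticity of $F$ guarantees a limit for every $p$; see Section 2.3. We show that in infinite dimensions this remains true exactly for the exponents in

$$\mathcal P:=\{1\}\cup\Big\{\frac{2j}{2j-1}:j\ge1\Big\}=\Big\{1,\ 2,\ \frac43,\ \frac65,\ \frac87,\dots\Big\}.$$

We work under a slightly weakened form of the assumptions of [20] and prove the following.

1. If $p\in\mathcal P$ and $F$ is analytic near one weak accumulation point, then the whole sequence converges. It has finite length and converges at least at an algebraic rate in the norm $\Phi^{1/p}$ (Theorem 3.6). No convexity, growth, or nondegeneracy condition is needed.
2. If $p\notin\mathcal P$, for instance $p=3/2$, then for all $\alpha$ and $\{\omega_k\}$ there is an analytic $F$ that satisfies all assumptions of [20] and for which even weak convergence fails. This $F$ depends on finitely many linear measurements of $u$. The failure occurs for all step sizes allowed in [20] and all initial values near the set of minimizers outside one hyperplane (Theorem 4.5).
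3. For every $p\in(1,2]$, the whole sequence converges if $F$ is $C^2$ near an accumulation point at which the linearized optimality condition has a kernel of dimension at most one (Theorem 3.7). In the counterexample this dimension is two.

Section 2 introduces the iteration and reviews earlier convergence results. The positive results are proved in Section 3, and Section 4 contains the counterexample.

## 2. The iteration and known approaches to its convergence

We identify $\mathcal H$ with $\ell^2$ through $u_k=\langle u,\varphi_k\rangle$ and put $w_k=\alpha\omega_k$. The letters $c,C$ denote positive constants that may change from line to line. The norm $\|u\|_\Phi:=\Phi(u)^{1/p}$ on $\operatorname{dom}\Phi$ satisfies $\|u\|\le C\|u\|_\Phi$. A point $u$ is *stationary* if $-F'(u)\in\partial\Phi(u)$. Analytic always means real analytic.

### 2.1. Shrinkage and dual variables

For $s>0$, the quadratic approximation

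$$\Theta_s(\tilde u,u)=F(u)+\langle F'(u),\tilde u-u\rangle+\frac s2\|\tilde u-u\|^2+\Phi(\tilde u)$$

has the unique minimizer $\tilde u=J_s(u):=(I+s^{-1}\partial\Phi)^{-1}(u-s^{-1}F'(u))$. The resolvent in this formula is the soft shrinkage operator.

**Definition 2.1.** A sequence $\{u^n\}_{n\ge0}$ is *admissible*, with bounds $0<\underline s\le\overline s$, if for all $n$

$$u^{n+1}=J_{s^n}(u^n),\qquad s^n\in[\underline s,\overline s],\qquad \Theta(u^{n+1})\le\Theta_{s^n}(u^{n+1},u^n).$$

These are the sequences treated in [20, Theorem 3.10]. If $F'$ has Lipschitz constant $L$, they include the iteration with constant $s^n\ge L$ and the Barzilai–Borwein rule with backtracking of [20, Algorithm 1].

For $p>1$ we use the subgradient as a new variable. Put

$$q=\frac p{p-1},\qquad c_k=(pw_k)^{1-q},\qquad \psi(v)_k=c_k|v_k|^{q-2}v_k .$$

The sequence $\{c_k\}$ is bounded, and $p\in\mathcal P$ if and only if $q$ is an even integer.

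**Lemma 2.2.** *Let $1<p\le2$.*

1. *The conjugate $\Phi^*(v)=\frac1q\sum_kc_k|v_k|^q$ has gradient $\psi$, and $v\in\partial\Phi(u)$ if and only if $u=\psi(v)$.*
2. *The map $\psi:\mathcal H\to\mathcal H$ is $C^1$. It is analytic if $q$ is even, and $\psi'(v)$ is compact if $p<2$.*
3. *On bounded subsets of $\mathcal H$, $\|\psi(v)-\psi(\tilde v)\|_\Phi\le C\|v-\tilde v\|$.*

*Proof.* The first statement is a coordinatewise computation. Since $t\mapsto|t|^{q-2}$ is uniformly continuous on bounded intervals, $\psi$ is $C^1$, and $\psi'(v)$ is diagonal with entries $(q-1)c_k|v_k|^{q-2}$. These tend to zero if $q>2$. For even $q$, $\psi$ is a continuous homogeneous polynomial. Finally, $w_kc_k^p=c_k/p$ and $(q-2)p=q-p$, so Hölder's inequality gives

$$\Phi(\psi(v)-\psi(\tilde v))\le C\sum_k(|v_k|+|\tilde v_k|)^{q-p}|v_k-\tilde v_k|^p\le C(\|v\|_{\ell^q}+\|\tilde v\|_{\ell^q})^{q-p}\|v-\tilde v\|_{\ell^q}^p .$$

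It remains to use $\|\cdot\|_{\ell^q}\le\|\cdot\|$. ∎

### 2.2. Convexity and compactness

For linear $K$, strong convergence of the whole sequence is due to Daubechies, Defrise, and De Mol [13]. Extensions to convex $F$ and linear rates are given in [9, 12, 17]. In particular, Garrigos, Rosasco, and Villa [17] show for convex $F$ and $p=1$ that the iterates stay in a finite-dimensional space.

For nonlinear $K$, the general convergence results in [8, 10, 20, 21] concern subsequences. Azmi and Bernreuther [4] treat general convex penalties and nonmonotone line searches. They prove stationarity of weak accumulation points, and they obtain convergence of the whole sequence under convexity or growth conditions.

### 2.3. Łojasiewicz inequalities

Descent methods with relatively compact iterates converge if the objective has the Kurdyka–Łojasiewicz property; see [1, 2, 3] and, for Hilbert spaces, [15]. In finite dimensions this covers (1.2) for analytic $F$ and every $p$, because $\Theta$ is then locally definable in an o-minimal structure [7].

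We use the following form of the inequality [6, Theorem 3.1]. Let $\Gamma$ be continuous and subanalytic near a point $x^*\in\mathbb R^d$ with $0\in\partial\Gamma(x^*)$, where $\partial$ is the limiting subdifferential. Then there is $\beta\in[\frac12,1)$ such that

$$|\Gamma(x)-\Gamma(x^*)|^\beta\le C\operatorname{dist}(0,\partial\Gamma(x))\quad\text{for $x$ near }x^*.\tag{2.1}$$

For analytic $\Gamma$ this is the classical inequality of Łojasiewicz.

In infinite dimensions, (2.1) can fail for analytic functions [19]. Simon [23] recovered it under a Fredholm condition by a Lyapunov–Schmidt reduction; see also [11]. Versions for free energies with a nonsmooth convex part were developed in [14, 16]. Convergence of gradient-like systems near equilibria with a one-dimensional kernel goes back to Hale and Raugel [18].

### 2.4. A comparison with the present approach

Section 3 adapts these ideas to (1.2). For $p=1$ we extend the finite support argument of [17], and for $p=2$ we are close to Simon's setting. For $1<p<2$, however, $\Phi$ is unbounded on every ball of $\mathcal H$. We therefore carry out the reduction in the variable $v$, in the spirit of [14, 16].

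The counterexample has the shape of the classical "Mexican hat"; see [1] and, for discrete iterations, [5]. In those examples the spiral is built into a non-analytic objective. Here $F$ is analytic, and the spiral is generated by infinitely many coordinates of the prescribed convex penalty. The underlying fact that dilates of $|1+x|^q$ span a large space unless $q$ is even is familiar from the theory of $L^q$-isometries [22]. We are not aware of an earlier result that relates it to the convergence of shrinkage iterations.

## 3. Convergence of the quadratic approximation method

The following assumption holds throughout this section.

**Assumption 1.**

1. *$F$ is bounded from below.*
2. *$F$ is Fréchet differentiable, and $F'$ is Lipschitz continuous on bounded sets.*
3. *If $u^n\rightharpoonup u$ and $\Theta(u^n)$ is finite and nonincreasing, then $F'(u^n)\to F'(u)$ along a subsequence.*

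**Remark 3.1.** Assumption 2 of [20] requires in addition a global Lipschitz constant and the existence of a minimizer. Assumption 1 holds, for example, for (1.1) with $K=\tilde K\circ A$, where $A$ is a compact linear operator into a Banach space on which $\tilde K$ is analytic. In this case $F$ is analytic as well.

### 3.1. Some properties of the iterates

Let $\{u^n\}$ be admissible. The optimality condition for $u^{n+1}$ reads

$$v^{n+1}:=-F'(u^n)-s^n(u^{n+1}-u^n)\in\partial\Phi(u^{n+1}).$$

We write $d_n=\|u^{n+1}-u^n\|$ and $r_n=\|v^n+F'(u^n)\|$.

**Lemma 3.2.** *Let $1\le p\le2$. For $n\ge1$,*

$$\frac{\underline s}2\,d_n^2\le\Theta(u^n)-\Theta(u^{n+1}),\qquad r_{n+1}\le Cd_n .\tag{3.1}$$

*The values $\Theta(u^n)$ decrease to a limit $\Theta_\infty$, and $d_n,r_n\to0$. The sequence $\{v^n\}$ is relatively compact in $\mathcal H$, and $\{u^n\}_{n\ge1}$ is relatively compact with respect to $\|\cdot\|_\Phi$. Every weak accumulation point $u^*$ of $\{u^n\}$ is stationary and satisfies $\Theta(u^*)=\Theta_\infty$. If $p=1$, all $u^n$ with $n\ge1$ are supported in one finite set.*

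*Proof.* The function $\Theta_{s^n}(\cdot,u^n)$ is $s^n$-strongly convex with minimizer $u^{n+1}$. Hence

$$\Theta(u^n)=\Theta_{s^n}(u^n,u^n)\ge\Theta_{s^n}(u^{n+1},u^n)+\frac{s^n}2d_n^2\ge\Theta(u^{n+1})+\frac{\underline s}2d_n^2 .$$

Since $F$ is bounded below, the values converge, $d_n\to0$, and $\{u^n\}$ is bounded. Condition 2 now gives $r_{n+1}\le Cd_n$.

By Condition 3, every subsequence has a further subsequence along which $u^n\rightharpoonup u^*$ and $F'(u^n)\to F'(u^*)$, and hence $v^n\to-F'(u^*)$. Thus $\{v^n\}$ is relatively compact. For $p>1$, compactness of the sequence $u^n=\psi(v^n)$ follows from Lemma 2.2. For $p=1$, compactness of $\{v^n\}$ gives $k_0$ such that $|v_k^n|<\alpha\omega_{\min}$ for all $k>k_0$ and $n\ge1$. Since $u_k^n\ne0$ forces $|v_k^n|=w_k$, the iterates lie in a bounded subset of $\mathbb R^{k_0}$.

The claims about $u^*$ follow because $\partial\Phi$ has closed graph and $\Theta$ is continuous with respect to $\|\cdot\|_\Phi$. ∎

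In particular, weak and strong accumulation points coincide. The next lemma is the standard argument of [2, 3], supplemented by an estimate in the norm $\|\cdot\|_\Phi$.

**Lemma 3.3.** *Let $u^*$ be an accumulation point. Suppose that there are $\beta\in[\frac12,1)$ and $\epsilon>0$ such that*

$$(\Theta(u^n)-\Theta_\infty)^\beta\le Cr_n\quad\text{for all large $n$ with }\|u^n-u^*\|<\epsilon.\tag{3.2}$$

*Then there is $\gamma>0$ such that*

$$\sum_{n\ge1}\|u^{n+1}-u^n\|_\Phi<\infty,\qquad\|u^n-u^*\|_\Phi=O(n^{-\gamma}),\qquad\Theta(u^n)-\Theta(u^*)=O(n^{-1-2\gamma}).\tag{3.3}$$

*Proof.* Put $a_n=\Theta(u^n)-\Theta_\infty$. If some $a_n$ vanishes, the sequence is eventually constant. So assume $a_n>0$ and, increasing $\beta$ if necessary, $\beta>\frac12$. Whenever (3.2) applies, concavity and (3.1) give

$$d_{n-1}(a_n^{1-\beta}-a_{n+1}^{1-\beta})\ge(1-\beta)d_{n-1}a_n^{-\beta}(a_n-a_{n+1})\ge c\,d_n^2 ,$$

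and therefore $2d_n\le d_{n-1}+C(a_n^{1-\beta}-a_{n+1}^{1-\beta})$. If (3.2) applies for $n_0\le n\le n_1$, summation yields

$$\sum_{n=n_0}^{n_1}d_n\le d_{n_0-1}+Ca_{n_0}^{1-\beta}.\tag{3.4}$$

Choose a large $n_0$ for which $\|u^{n_0}-u^*\|$ and the right-hand side are both below $\epsilon/2$. By induction, all later iterates stay in the $\epsilon$-ball. Thus $\sum d_n<\infty$ and $u^n\to u^*$.

For large $n$ we now have $a_{n+1}^{2\beta}\le C(a_n-a_{n+1})$. Distinguishing the cases $a_{n+1}\ge a_n/2$ and $a_{n+1}<a_n/2$, we obtain $a_{n+1}^{1-2\beta}-a_n^{1-2\beta}\ge c$. Hence $a_n=O(n^{-1-2\gamma})$ with $\gamma=(1-\beta)/(2\beta-1)$. By (3.4) and (3.1), $\sum_{j\ge n}d_j\le Ca_{n-1}^{1-\beta}=O(n^{-\gamma})$.

For $p=1$, the two norms are equivalent on $\mathbb R^{k_0}$. For $p>1$ and $n\ge2$, Lemma 2.2 and (3.1) give

$$\|u^{n+1}-u^n\|_\Phi\le C\|v^{n+1}-v^n\|\le C(d_n+d_{n-1}).$$

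In both cases (3.3) follows. ∎

### 3.2. Reduction to finite dimensions

In this subsection, $p>1$, the point $u^*$ is stationary, and $F$ is $C^2$ near $u^*$. Put

$$v^*=-F'(u^*),\qquad M(v)=v+F'(\psi(v)).$$

Then $u^*=\psi(v^*)$, $M(v^*)=0$, and $r_n=\|M(v^n)\|$.

**Lemma 3.4.** *The operator $F''(u^*)\psi'(v^*)$ is compact.*

*Proof.* For $p<2$ this follows from Lemma 2.2. Let $p=2$, so that $\psi$ is linear, and let $\{h^n\}$ be the image under $\psi$ of a weakly null sequence. Then $h^n\rightharpoonup0$ and $\|h^n\|_\Phi$ is bounded. Let $B_\epsilon$ be a small open $\|\cdot\|_\Phi$-ball around $u^*$.

We claim that there are $t>0$ and a relatively compact sequence $\{x^n\}$ such that $x^n,\,x^n+th^n\in B_\epsilon$ and $\Theta(x^n+th^n)$ does not depend on $n$. If $\Theta$ is constant on $B_\epsilon$, take $x^n=u^*$ and $t$ small. Otherwise choose $x,x'\in B_\epsilon$ and $\lambda$ with $\Theta(x)<\lambda<\Theta(x')$. For small $t$ and all $n$, the segment $[x,x']+th^n$ lies in $B_\epsilon$ and $\Theta(x+th^n)<\lambda<\Theta(x'+th^n)$. The intermediate value theorem provides $x^n\in[x,x']$ with $\Theta(x^n+th^n)=\lambda$.

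By Condition 3, $F'(x^n+th^n)-F'(x^n)\to0$ along a subsequence. Consequently,

$$\liminf_n\|F''(u^*)h^n\|\le\sup_{u\in B_\epsilon}\|F''(u)-F''(u^*)\|\ \sup_n\|h^n\|.$$

Letting $\epsilon\to0$ shows that the lower limit is zero. This applies to every subsequence, so $F''(u^*)h^n\to0$. ∎

Thus $M'(v^*)=I+F''(u^*)\psi'(v^*)$ is a Fredholm operator of index zero. We call $\dim\ker M'(v^*)$ the *corank* of $u^*$.

**Lemma 3.5.** *There are a subspace $\mathcal Y\subset\mathcal H$ whose dimension is the corank of $u^*$, a bounded linear map $Q:\mathcal H\to\mathcal Y$, and $C^1$ maps $\sigma$ and $\Gamma$, defined near $0\in\mathcal Y$ with values in $\mathcal H$ and $\mathbb R$, with the following property. For all $v$ in a neighborhood of $v^*$ and $\xi=Q(v-v^*)$,*

$$\|v-\sigma(\xi)\|+\|\Gamma'(\xi)\|\le C\|M(v)\|,\qquad|\Theta(\psi(v))-\Gamma(\xi)|\le C\|M(v)\|^2 .\tag{3.5}$$

*If $q$ is even and $F$ is analytic near $u^*$, then $\Gamma$ is analytic.*

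*Proof.* The function

$$\mathcal E(v):=\Theta(\psi(v))=F(\psi(v))+\langle v,\psi(v)\rangle-\Phi^*(v)$$

is $C^1$, and $\mathcal E'(v)=\psi'(v)M(v)$. Let $\mathcal Y$ be the orthogonal complement of the range of $M'(v^*)$, and let $Q$ map $\ker M'(v^*)$ bijectively onto $\mathcal Y$. Then $M'(v^*)+Q$ is injective and has index zero, so it is invertible. Hence $\mathcal N(v)=M(v)+Q(v-v^*)$ is a $C^1$ diffeomorphism near $v^*$. Put $\sigma=\mathcal N^{-1}|_{\mathcal Y}$ and $\Gamma=\mathcal E\circ\sigma$.

Since $v=\mathcal N^{-1}(\xi+M(v))$, we have $\|v-\sigma(\xi)\|\le C\|M(v)\|$. As $M$ is locally Lipschitz, both $\|M\|$ and $\|\mathcal E'\|$ are at most $C\|M(v)\|$ on the segment from $v$ to $\sigma(\xi)$. The chain rule and integration along this segment give (3.5). In the analytic case, $\psi$, $\mathcal E$, and $\mathcal N$ are analytic, and so is $\mathcal N^{-1}$ by the analytic inverse function theorem. ∎

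### 3.3. Convergence of the whole sequence

**Theorem 3.6.** *Let $p\in\mathcal P$, let Assumption 1 hold, and let $\{u^n\}$ be admissible. If $F$ is analytic near a weak accumulation point $u^*$, then $u^*$ is stationary, the whole sequence converges to $u^*$, and (3.3) holds for some $\gamma>0$.*

*Proof.* By Lemmas 3.2 and 3.3, it suffices to verify (3.2).

Let $p=1$. The restriction of $\Theta$ to $\mathbb R^{k_0}$ is continuous and subanalytic near $u^*$, being the sum of an analytic and a piecewise linear function. The projection of $v^n+F'(u^n)$ onto $\mathbb R^{k_0}$ is a subgradient of this restriction at $u^n$. So (2.1) gives (3.2).

Let $q$ be even. By Lemma 3.5 and (2.1), for $v$ near $v^*$,

$$|\Theta(\psi(v))-\Theta(u^*)|\le|\Gamma(\xi)-\Gamma(0)|+C\|M(v)\|^2\le C\|M(v)\|^{1/\beta}.$$

If $n$ is large and $u^n$ is close to $u^*$, then $v^n$ is close to $v^*$, because $\|v^n-v^*\|\le r_n+C\|u^n-u^*\|$. Taking $v=v^n$ gives (3.2). ∎

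**Theorem 3.7.** *Let $1<p\le2$, let Assumption 1 hold, and let $\{u^n\}$ be admissible. If $F$ is $C^2$ near a weak accumulation point $u^*$ of corank at most one, then $\|u^n-u^*\|_\Phi\to0$.*

*Proof.* The set $\Omega$ of accumulation points of $\{v^n\}$ is compact and connected, since $\{v^n\}$ is relatively compact and $\|v^{n+1}-v^n\|\to0$. On $\Omega$ we have $M=0$ and $\Theta\circ\psi=\Theta_\infty$.

Suppose that $\Omega\ne\{v^*\}$. By the boundary bumping theorem for continua, every neighborhood of $v^*$ contains a connected set $\Omega'\subset\Omega$ with more than one point. Choose $\Omega'$ within an open set on which (3.5) holds. Then $v=\sigma(\xi)$ on $\Omega'$, so $v\mapsto\xi$ is injective there. Hence $\dim\mathcal Y=1$, and the image of $\Omega'$ is a nondegenerate interval on which $\Gamma=\Theta_\infty$.

Choose $\bar v\in\Omega'$ that is mapped to an interior point of this interval. For $v$ near $\bar v$, (3.5) gives $|\Theta(\psi(v))-\Theta_\infty|\le C\|M(v)\|^2$. Thus (3.2) holds at the accumulation point $\psi(\bar v)$ with $\beta=\frac12$. By Lemma 3.3, $\{u^n\}$ converges, and then so does $\{v^n\}$, a contradiction. Therefore $v^n\to v^*$, and Lemma 2.2 completes the proof. ∎

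## 4. Failure of convergence for the remaining exponents

In this section $p\in[1,2]\setminus\mathcal P$, so $q>2$ is not an even integer. The weights are arbitrary. We fix an odd integer $m\ge q+1$; in particular, $m\ge5$.

The idea is as follows. If $F$ contains a term $-\ell_ku_k$, where $\ell_k$ depends on other variables, then minimization over $u_k$ produces the non-analytic term $-c_k|\ell_k|^q/q$. We superpose infinitely many such terms to form a spiral valley, and we show that the iterates have to follow it.

### 4.1. A spiral valley

Let $h(x)=|1+x|^q+|1-x|^q$, and let $h_0$ be its Taylor polynomial of order $m-1$ at zero. Define

$$\kappa(\tau)=e^{-m\tau}(h-h_0)(e^\tau),\qquad\hat\kappa(\nu)=\int_{\mathbb R}\kappa(\tau)e^{-i\nu\tau}\,d\tau .$$

The next lemma is the only place where we use that $q$ is not even.

**Lemma 4.1.** *The function $\kappa$ is $C^2$, and $|\kappa|+|\kappa'|+|\kappa''|\le Ce^{-|\tau|}$. Moreover, $\hat\kappa(0)>0$, and there is a real $\nu\ge8m$ with $\hat\kappa(\nu)\ne0$.*

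*Proof.* The function $h$ is $C^2$ because $q>2$. It is even and analytic near zero, and $m$ is odd, so $h-h_0=O(x^{m+1})$ at zero. At infinity, $h-h_0=O(x^{m-1})$. Both bounds persist under two applications of $x\,\frac d{dx}$. This proves the decay.

Let $\tilde h(x)=(1+x)^q+(1-x)^q$, with principal branches in the upper half-plane, extended continuously to the real axis. The function $x^{-m-1}(\tilde h-h_0)$ is regular at zero and is $O(|x|^{-2})$ at infinity. By Cauchy's theorem its integral over $\mathbb R$ vanishes. For real $x$,

$$\operatorname{Re}\tilde h(x)=h(x)-(1-\cos\pi q)(|x|-1)_+^q .$$

Taking real parts and using evenness, we obtain

$$\hat\kappa(0)=\int_0^\infty\frac{h(x)-h_0(x)}{x^{m+1}}\,dx=(1-\cos\pi q)\int_1^\infty\frac{(x-1)^q}{x^{m+1}}\,dx>0 .$$

Finally, $\hat\kappa$ is holomorphic for $|\operatorname{Im}\nu|<1$ and not identically zero, so its real zeros are isolated. ∎

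Fix such a $\nu$, write $\hat\kappa(\nu)=|\hat\kappa(\nu)|e^{i\theta_0}$, and put

$$a=\frac1{2\hat\kappa(0)+2|\hat\kappa(\nu)|},\qquad\mu=a|\hat\kappa(\nu)|\in(0,\tfrac12).$$

For $N\in\mathbb N$ let $\varepsilon=2\pi/(\nu N)$, and let $b:\mathbb R\to[0,1]$ have Lipschitz constant at most $\varepsilon$. We identify $\mathbb R^2$ with $\mathbb C$. For $\tau\in\mathbb R$ and $Y=|Y|e^{i\theta}$ with $|Y|\le1$, define

$$\rho_j(Y)=2+\operatorname{Re}\big(e^{-i(\nu j\varepsilon+\theta_0)}\,\overline Y\big),\qquad P(\tau,Y)=1-a\varepsilon\sum_{j\in\mathbb Z}b(-j\varepsilon)\,\rho_j(Y)\,\kappa(\tau+j\varepsilon).$$

Note that $1\le\rho_j\le3$ and that $\rho_j$ depends only on $j$ modulo $N$.

**Lemma 4.2.** *If $N$ is large enough, then for every such $b$ the function $P$ and its first derivatives are bounded, and*

$$P\ge\mu/2,\qquad mP+\partial_\tau P+\nu\,\partial_\theta P\ge\mu,\tag{4.1}$$

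$$mP+\partial_\tau P\le-\mu\quad\text{if }b(\tau)=1\text{ and }|Y|\sin(\nu\tau-\theta)\le-\tfrac12 .\tag{4.2}$$

*Proof.* Boundedness follows from Lemma 4.1. We have $|b(-j\varepsilon)-b(\tau)|\le\varepsilon|\tau+j\varepsilon|$. By the exponential decay, replacing $b(-j\varepsilon)$ by $b(\tau)$ in the series for $P$, $\partial_\tau P$, and $\partial_\theta P$ causes an error $O(\varepsilon)$.

The remaining series are Riemann sums for the Fourier transforms of $\kappa$ and $\kappa'$ at $0$ and $\nu$. Each differs from its integral by at most $\varepsilon$ times the total variation of the integrand. With $\phi=\nu\tau-\theta$ and $1-2a\hat\kappa(0)=2\mu$, we get

$$\begin{aligned}P&=1-b(\tau)+b(\tau)\mu\,(2-|Y|\cos\phi)+O(\varepsilon),\\ \partial_\tau P&=\nu\,b(\tau)\mu|Y|\sin\phi+O(\varepsilon),\\ \partial_\theta P&=-b(\tau)\mu|Y|\sin\phi+O(\varepsilon),\end{aligned}$$

uniformly in $\tau$, $Y$, and $b$. The main term of $P$ is at least $\mu$, and the main terms in $\partial_\tau P+\nu\partial_\theta P$ cancel. This gives (4.1). In the situation of (4.2),

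$$mP+\partial_\tau P\le3m\mu-\nu\mu/2+O(\varepsilon)\le-m\mu+O(\varepsilon).\qquad∎$$

We fix such an $N$ from now on.

### 4.2. The functional

We use coordinates $(z,y,\eta)\in\mathbb R\times\mathbb R^2\times\ell^2$ given by

$$z=u_1-1,\qquad y=(u_2-2,\,u_3-2),\qquad\eta=(u_k)_{k\ge4},$$

and we split the penalty accordingly as $\Phi(u)=\Phi_1(z)+\Phi_2(y)+\Phi_3(\eta)$. The functions $\Phi_1$ and $\Phi_2$ are analytic for $|z|<1$ and $|y|<2$, respectively. We write $\psi$ also for the gradient of $\Phi_3^*$. The analytic map

$$R(y)=\frac{2y}{1+|y|^2}$$

takes values in the closed unit disk, fixes the unit circle, and commutes with rotations.

*Choice of $b$.* Let $b_0(\tau)=\max\{0,\,1-\varepsilon\operatorname{dist}(\tau,[0,1])\}$ and

$$b(\tau)=\sum_{l\ge1}b_0(\tau+j_l\varepsilon),$$

where the integers $j_1<j_2<\dots$ are such that the summands have disjoint supports in $(-\infty,0)$. Then $b=1$ on a sequence of intervals of length one that tend to $-\infty$. We call them *plateaus*.

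Enumerate the pairs $(j,\pm)$ with $b(-j\varepsilon)>0$, in increasing order of $j$, by $k=4,5,\dots$. Put $t_j=e^{-j\varepsilon}$. If $k$ corresponds to $(j,\pm)$, define

$$\gamma_k=\Big(\frac{q\,a\,\varepsilon\,b(-j\varepsilon)\,t_j^{m-q}}{c_k}\Big)^{1/q},\qquad\ell_k(z,y)=\gamma_k\,\rho_j(R(y))^{1/q}\,(t_j\pm z^2).$$

The finite set of indices $k$ that belongs to the $l$-th summand of $b$ does not depend on the choice of $j_1,j_2,\dots$. Since $m>q$, we can choose these integers successively so large that $\gamma_k\le2^{-k}$ for all $k$.

By the periodicity of $\rho_j$, the vector $\ell=(\ell_k)_{k\ge4}$ lies in a fixed subspace $X\subset\ell^2$ of dimension at most $2N$. Let $\Pi$ be the orthogonal projection onto $X$. Define

$$\begin{aligned}\Lambda(z,y)&=z^{2m}P(\log z^2,R(y)),\qquad\Lambda(0,y)=0,\\ g(z,y)&=z^{2m}+a\varepsilon\sum_{j\ge1}b(-j\varepsilon)\,\rho_j(R(y))\,t_j^m\,h_0(z^2/t_j).\end{aligned}$$

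Since $\deg h_0\le m-1$ and $\sum_{j\ge1}t_j<\infty$, the function $g$ is a polynomial in $z^2$ and $R(y)$. The identity $z^{2m}\kappa(\log z^2+j\varepsilon)=t_j^m(h-h_0)(z^2/t_j)$ and the choice of $\gamma_k$ give

$$\Lambda=g-\Phi_3^*(\ell).\tag{4.3}$$

*Definition of $F$.* The vector $\eta^\circ(y):=\psi(\ell(0,y))$ is a combination of $N$ fixed vectors with coefficients $\rho_j(R(y))^{1/p}$, so it is analytic in $y$. The set of minimizers will be the closed curve

$$\mathcal C=\{(z,y,\eta):\ z=0,\ |y|=1,\ \eta=\eta^\circ(y)\}.$$

With $R=R(y)$, put

$$\begin{aligned}Z(z)&=\Phi_1(z)-\Phi_1\Big(\frac z{1+z^{4m}}\Big)+\frac{8w_1z^{4m}}{1+z^{4m}},\\ B(y)&=(|y|^2-1)^2+\Phi_2(y)-\Phi_2(R)-\langle\Phi_2'(R),y-R\rangle,\\ G(u)&=B(y)-\Phi_2(y)+g(z,y)-\langle\ell(z,y),\eta\rangle,\\ D(u)&=z^2+(|y|^2-1)^2+\|\Pi(\eta-\eta^\circ(y))\|^2,\end{aligned}$$

and define

$$F=Z-\Phi_1+\chi G,\qquad\chi=\exp(-D^{2m}).\tag{4.4}$$

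The terms $Z-\Phi_1$ and $B-\Phi_2$ compensate the penalty on the first three coordinates. The factor $\chi$ makes $F$ and its derivatives bounded.

We measure the distance from the valley by

$$\Delta(u)=\big||y|^2-1\big|+\|\eta-\psi(\ell(z,y))\| .$$

On bounded sets, $|z|+\Delta(u)$ is comparable to $\operatorname{dist}(u,\mathcal C)$. Indeed, it is Lipschitz and vanishes on $\mathcal C$, and the reverse bound follows by comparing $u$ with a point of $\mathcal C$ whose $y$-component is nearest to $y$.

**Lemma 4.3.** *The functional $F$ is analytic and bounded on $\mathcal H$, and it depends only on finitely many continuous linear functionals. It satisfies Assumption 1, and $F'$ is globally Lipschitz. Moreover, $\min\Theta=0$, the set of minimizers is $\mathcal C$, and*

$$z^{2m}+\Delta(u)^2\le C\,\Theta(u)\quad\text{whenever }\Theta(u)\le1 .\tag{4.5}$$

*Proof.* The functional $F$ depends only on $(z,y,\Pi\eta)\in\mathbb R^3\times X$. Since $\sup_z|z|/(1+z^{4m})<1$, the function $Z-\Phi_1$ is analytic and bounded with bounded derivatives. Since $|R|\le1$ and $\rho_j\ge1$, the functions $G$ and $D$ are analytic on $\mathbb R^3\times X$, and they and their derivatives grow at most polynomially. As $D$ grows at least quadratically on this space, $\chi G$ is bounded with bounded derivatives. Condition 3 of Assumption 1 holds because weak convergence of $u$ implies convergence of $(z,y,\Pi\eta)$.

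Let $W=\Phi_3(\eta)+\Phi_3^*(\ell)-\langle\ell,\eta\rangle$. By (4.3), $G+\Phi_2+\Phi_3=B+W+\Lambda$, and therefore

$$\Theta=Z+\chi\,(B+W+\Lambda)+(1-\chi)(\Phi_2+\Phi_3).\tag{4.6}$$

We bound the terms from below.

- We have $Z\ge0$. For $|z|\le1$, use that $\Phi_1$ has Lipschitz constant at most $4w_1$ on $[-1,1]$. For $|z|\ge1$, use that $\Phi_1\le4w_1$ on that interval.
- By convexity, $B\ge(|y|^2-1)^2$. By (4.1), $\Lambda\ge\frac\mu2z^{2m}$.
- The term $W\ge0$ is the Bregman distance of $\Phi_3$ between $\eta$ and $\psi(\ell)$. Since $|t|^p$ is strongly convex on bounded intervals, $W\ge c\|\eta-\psi(\ell)\|^2$ on bounded sets.

Thus $\Theta\ge0$, and (4.6) vanishes on $\mathcal C$. The set $\{\Theta\le1\}$ is bounded, so $\chi\ge c$ there. This gives (4.5) and shows that there are no other minimizers. ∎

Next we estimate derivatives near $\mathcal C$. Derivatives of $\Theta$ with respect to $z$ and $y$ are understood as those of $F+\Phi_1+\Phi_2$, so they are defined on all of $\mathcal H$. We abbreviate

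$$S=(mP+\partial_\tau P)(\log z^2,R(y)),$$

with $S=0$ for $z=0$. Then $S$ is bounded, $\partial_z\Lambda=2z^{2m-1}S$, and $\nabla_y\Lambda=O(z^{2m})$.

**Lemma 4.4.** *There is a neighborhood $U_0$ of $\mathcal C$ with the following properties.*

1. *On $U_0$,*
$$\partial_z\Theta=2z^{2m-1}S+O(|z|\Delta+|z|^{4m-1}).\tag{4.7}$$
2. *Let $u\in U_0$, $v\in\partial\Phi(u)$, and $r:=\|v+F'(u)\|\le1$. With $v_\eta=(v_k)_{k\ge4}$,*
$$\Delta+\|v_\eta-\ell\|\le C(r+z^{2m}),\qquad0\le\Theta-\Lambda\le C(r+z^{2m})^2 .\tag{4.8}$$
3. *Every stationary point in $U_0$ belongs to $\mathcal C$.*

*Proof.* Write $\Theta=B+W+\Lambda+E$ with $E=Z+(\chi-1)G$. Near $\mathcal C$ we have $D\le C(|z|+\Delta)^2$, $\|D'\|\le C(|z|+\Delta)$, $\partial_zD=2z$, and $\partial_zG=O(|z|)$. The function $Z$ is analytic near zero and is $O(z^{4m})$. Hence

$$|E|\le C(|z|+\Delta)^{4m},\quad\|E'\|\le C(|z|+\Delta)^{4m-1},\quad|\partial_zE|\le C|z|(|z|+\Delta)^{4m-2}.\tag{4.9}$$

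By (4.3), every first derivative $\partial$ with respect to $(z,y)$ satisfies

$$\partial\Theta=\partial(B+\Lambda+E)-\langle\partial\ell,\ \eta-\psi(\ell)\rangle .\tag{4.10}$$

Since $\partial_z\ell=O(|z|)$, this proves (4.7).

We have $y-R(y)=(|y|^2-1)\,y/(1+|y|^2)$. Taylor's formula with integral remainder therefore shows that $B=(|y|^2-1)^2\tilde B$ near the unit circle, with a smooth function $\tilde B\ge1$. Close to the circle it follows that

$$|\nabla B|\ge\big||y|^2-1\big|,\qquad B+|\partial_\theta B|\le C\Delta^2,\tag{4.11}$$

where $\theta$ is the polar angle of $y$.

The $\eta$-component of $v+F'(u)$ is $v_\eta-\ell+\nabla_\eta E$, and $\eta=\psi(v_\eta)$. As $v$ is bounded for $r\le1$, Lemma 2.2 gives

$$\|\eta-\psi(\ell)\|\le C\|v_\eta-\ell\|\le C(r+\|E'\|).\tag{4.12}$$

The $y$-component of $v+F'(u)$ is $\nabla_y\Theta$. From (4.10)–(4.12) we obtain $\Delta\le C(r+z^{2m}+\|E'\|)$. By (4.9), the part of $\|E'\|$ that involves $\Delta$ can be absorbed if $U_0$ is small. This proves the first estimate in (4.8).

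By convexity, $W\le\langle v_\eta-\ell,\eta-\psi(\ell)\rangle$. Together with (4.9) and (4.11), this gives the upper bound for $\Theta-\Lambda=B+W+E$. The lower bound follows from (4.6), because $\Phi_2\ge\Lambda$ near $\mathcal C$.

Finally, let $u\in U_0$ be stationary, so that we may take $r=0$. Then $\Delta=O(z^{2m})$, and (4.9) and (4.12) give $\|E'\|+\|\eta-\psi(\ell)\|=O(|z|^{4m-1})$. If $z\ne0$, then (4.10) and (4.11) yield

$$0=\frac z2\,\partial_z\Theta+\nu\,\partial_\theta\Theta=z^{2m}\,(mP+\partial_\tau P+\nu\,\partial_\theta P)+O(|z|^{4m-1}).$$

This contradicts (4.1) if $U_0$ is small. Hence $z=0$ and $\Delta=0$. ∎

### 4.3. The iterates

**Theorem 4.5.** *Let $p\in[1,2]\setminus\mathcal P$, $\alpha>0$, and $\omega_k\ge\omega_{\min}>0$ for $k\in\mathbb N$. The functional $F$ in (4.4) is analytic, satisfies Assumption 1, and has a globally Lipschitz derivative. The set of minimizers of $\Theta$ is the closed curve $\mathcal C$.*

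*For all $0<\underline s\le\overline s$ there is an open set $U\supset\mathcal C$ such that every admissible sequence with these bounds, $u^0\in U$, and $u_1^0\ne1$ has $\mathcal C$ as its set of accumulation points. In particular, such a sequence does not converge weakly.*

*Proof.* The properties of $F$ are those of Lemma 4.3. Let $L$ be the Lipschitz constant of $F'$. We write $z_n,y_n,\Delta_n,S_n$ for the corresponding quantities at $u^n$.

*Step 1: the iterates approach $\mathcal C$ without reaching it.* By (4.7), $|\partial_z\Theta|\le C|z|(|z|+\Delta)$ on $U_0$. Choose a closed neighborhood $U_1\subset U_0$ of $\mathcal C$ on which $|\partial_z\Theta|\le\underline s|z|/2$. For $\bar u\in\mathcal C$ and $n\ge1$,

$$\Theta(u^n)\le\Theta(u^1)\le\Theta_{s^0}(\bar u,u^0)\le\tfrac12(L+\overline s)\|u^0-\bar u\|^2 .$$

By (4.5), all iterates lie in $U_1$ if $U$ is a sufficiently small neighborhood of $\mathcal C$. Lemmas 3.2 and 4.4 then show that $\operatorname{dist}(u^n,\mathcal C)\to0$.

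The first coordinate of the optimality condition for $u^{n+1}$ reads

$$s^n(z_{n+1}-z_n)+\Phi_1'(z_{n+1})-\Phi_1'(z_n)=-\partial_z\Theta(u^n).$$

Since $\Phi_1'$ is increasing, and Lipschitz near zero, it follows that

$$z_{n+1}-z_n=-\lambda_n\,\partial_z\Theta(u^n),\qquad0<\lambda_n\le1/\underline s,\qquad\liminf_n\lambda_n>0 .\tag{4.13}$$

Thus $|z_{n+1}-z_n|\le|z_n|/2$. As $z_0\ne0$, no $z_n$ vanishes. Since $|z_n|+\Delta_n\to0$, we also have $z_{n+1}/z_n\to1$.

*Step 2: the iterates stay close to the valley.* We claim that

$$d_n+\Delta_n=O(|z_n|^{2m-1}).\tag{4.14}$$

Let $n$ be large and put $V_n=\Theta(u^n)-\Lambda(z_n,y_n)$. By (4.8) and (3.1),

$$0\le V_{n+1}\le C(d_n^2+z_n^{4m}).$$

The value of $\Lambda$ changes by at most $C|z_n|^{2m-1}d_n$ in step $n$. So (3.1) and Young's inequality give

$$\frac{\underline s}4\,d_n^2\le V_n-V_{n+1}+Cz_n^{4m-2}.\tag{4.15}$$

Combining the last two displays, we find a constant $\varrho<1$ with $V_{n+1}\le\varrho V_n+Cz_n^{4m-2}$. Because $z_{n+1}/z_n\to1$, the quotients $V_n/z_n^{4m-2}$ are bounded. Now (4.15) gives the claim for $d_n$. The claim for $\Delta_n$ follows from $\Delta_n\le C(d_{n-1}+z_n^{2m})$.

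*Step 3: the phase cannot cross the ridges.* Let $\theta_n$ be a polar angle of $y_n$, chosen so that $|\theta_{n+1}-\theta_n|\le\pi$. Put

$$\tau_n=\log z_n^2,\qquad\phi_n=\nu\tau_n-\theta_n .$$

By (4.14), $\theta_{n+1}-\theta_n=O(|z_n|^{2m-1})$. By (4.7), (4.13), and (4.14),

$$z_{n+1}/z_n=1-2\lambda_nz_n^{2m-2}S_n+O(|z_n|^{2m-1}).$$

Hence

$$\phi_{n+1}-\phi_n=-4\nu\lambda_nz_n^{2m-2}S_n+O(|z_n|^{2m-1}).\tag{4.16}$$

Suppose that $n$ is large, that $\tau_n$ lies in a plateau, and that $\phi_n\in[-\frac{3\pi}4,-\frac\pi4]+2\pi\mathbb Z$. Since $|R(y_n)|\to1$, (4.2) gives $S_n\le-\mu$, and (4.16) gives $\phi_{n+1}>\phi_n$.

The increments of $\phi_n$ tend to zero. Therefore, for large $n$ and as long as $\tau_n$ stays in a plateau, $\phi_n$ cannot cross any level in $-\frac{3\pi}4+2\pi\mathbb Z$ downwards. During such a stay it decreases by at most $2\pi$.

*Step 4: each plateau forces a full turn.* We have $\tau_n\to-\infty$ and $\tau_{n+1}-\tau_n\to0$. Hence there are arbitrarily late indices $n_1<n_2$ such that $\tau_{n_1},\dots,\tau_{n_2}$ lie in one plateau and $\tau_{n_2}\le\tau_{n_1}-\frac12$. By Step 3 and $\nu\ge8m\ge40$,

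$$\theta_{n_2}-\theta_{n_1}=\nu(\tau_{n_2}-\tau_{n_1})-(\phi_{n_2}-\phi_{n_1})\le-\frac\nu2+2\pi<-2\pi .$$

As the increments of $\theta_n$ tend to zero, $\{y_n\}$ accumulates at every point of the unit circle. Together with $\operatorname{dist}(u^n,\mathcal C)\to0$, this proves the theorem. ∎

Admissible sequences exist from every initial value when $\overline s\ge L$. Theorems 3.6 and 4.5 therefore give the following classification.

**Corollary 4.6.** *Let $\mathcal H$ be infinite-dimensional and separable, and fix $p\in[1,2]$, $\alpha>0$, and weights $\omega_k\ge\omega_{\min}>0$. The following statements are equivalent.*

1. *Either $p=1$, or $p/(p-1)$ is an even integer.*
2. *For every analytic $F$ satisfying Assumption 1, every admissible sequence converges to a stationary point and satisfies (3.3) for some $\gamma>0$.*
3. *For every analytic $F$ satisfying Assumption 1, every admissible sequence converges weakly.*

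**Remark 4.7.**

1. The example is a Tikhonov functional of the form (1.1) up to a constant, which does not affect the iteration. Take $\mathcal H_2=\mathbb R$, $f^\delta=0$, and the analytic operator $K=\sqrt{2(F+C)}$ with $C>\sup|F|$.
2. The bound $\gamma_k\le2^{-k}$ can be replaced by any smaller positive bound. The coefficients of the finitely many functionals on which $F$ depends may thus decay as fast as one wishes.
3. Every point of $\mathcal C$ has corank two, so the corank bound in Theorem 3.7 is optimal for $p\notin\mathcal P$, even for analytic $F$. To see this, let $\dot v\in\ker M'(v^*)$ and apply (4.8) to $v=v^*+t\dot v$ and $u=\psi(v)$. Since $r=o(t)$ and $z=O(t)$, we get $|y|^2-1=o(t)$ and $v_\eta-\ell(z,y)=o(t)$. Hence $\dot v$ is determined by the derivatives $(\dot z,\dot y)$ at $t=0$, and $\dot y$ is tangent to the unit circle. The corank is therefore at most two. It is at least two by Theorems 3.7 and 4.5.

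## 5. Conclusion

For analytic discrepancy terms satisfying Assumption 1, the convergence of a subsequence in [20, Theorem 3.10] improves to convergence of the whole sequence, with finite length and an algebraic rate in the penalty norm, when $p\in\{1,2,\frac43,\frac65,\dots\}$. For every other $p\in[1,2]$ and all weights, analyticity does not even guarantee weak convergence. For these exponents convergence is still guaranteed at accumulation points of corank at most one, and this bound is sharp.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] H. Attouch and J. Bolte, *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Math. Program., 116 (2009), pp. 5–16.

[3] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program., 137 (2013), pp. 91–129.

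[4] B. Azmi and M. Bernreuther, *On the forward–backward method with nonmonotone linesearch for infinite-dimensional nonsmooth nonconvex problems*, Comput. Optim. Appl., 91 (2025), pp. 1263–1308.

[5] M. Besançon and T. Q. Le, *On the iterate convergence of AdaGrad for generalized smooth convex optimization*, preprint, arXiv:2608.00482, 2026.

[6] J. Bolte, A. Daniilidis, and A. Lewis, *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim., 17 (2007), pp. 1205–1223.

[7] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim., 18 (2007), pp. 556–572.

[8] T. Bonesky, K. Bredies, D. A. Lorenz, and P. Maass, *A generalized conditional gradient method for nonlinear operator equations with sparsity constraints*, Inverse Problems, 23 (2007), pp. 2041–2058.

[9] K. Bredies and D. A. Lorenz, *Linear convergence of iterative soft-thresholding*, J. Fourier Anal. Appl., 14 (2008), pp. 813–837.

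[10] K. Bredies, D. A. Lorenz, and P. Maass, *A generalized conditional gradient method and its connection to an iterative shrinkage method*, Comput. Optim. Appl., 42 (2009), pp. 173–193.

[11] R. Chill, *On the Łojasiewicz–Simon gradient inequality*, J. Funct. Anal., 201 (2003), pp. 572–601.

[12] P. L. Combettes and J.-C. Pesquet, *Proximal thresholding algorithm for minimization over orthonormal bases*, SIAM J. Optim., 18 (2007), pp. 1351–1376.

[13] I. Daubechies, M. Defrise, and C. De Mol, *An iterative thresholding algorithm for linear inverse problems with a sparsity constraint*, Comm. Pure Appl. Math., 57 (2004), pp. 1413–1457.

[14] E. Feireisl, F. Issard-Roch, and H. Petzeltová, *A non-smooth version of the Łojasiewicz–Simon theorem with applications to non-local phase-field systems*, J. Differential Equations, 199 (2004), pp. 1–21.

[15] P. Frankel, G. Garrigos, and J. Peypouquet, *Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates*, J. Optim. Theory Appl., 165 (2015), pp. 874–900.

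[16] H. Gajewski and J. A. Griepentrog, *A descent method for the free energy of multicomponent systems*, Discrete Contin. Dyn. Syst., 15 (2006), pp. 505–528.

[17] G. Garrigos, L. Rosasco, and S. Villa, *Thresholding gradient methods in Hilbert spaces: support identification and linear convergence*, ESAIM Control Optim. Calc. Var., 26 (2020), Art. 28.

[18] J. K. Hale and G. Raugel, *Convergence in gradient-like systems with applications to PDE*, Z. Angew. Math. Phys., 43 (1992), pp. 63–124.

[19] A. Haraux and M. A. Jendoubi, *The Convergence Problem for Dissipative Autonomous Systems*, Springer, Cham, 2015.

[20] D. A. Lorenz, P. Maass, and P. Q. Muoi, *Gradient descent for Tikhonov functionals with sparsity constraints: theory and numerical comparison of step size rules*, Electron. Trans. Numer. Anal., 39 (2012), pp. 437–463.

[21] R. Ramlau and G. Teschke, *A Tikhonov-based projection iteration for nonlinear ill-posed problems with sparsity constraints*, Numer. Math., 104 (2006), pp. 177–203.

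[22] W. Rudin, *$L^p$-isometries and equimeasurability*, Indiana Univ. Math. J., 25 (1976), pp. 215–228.

[23] L. Simon, *Asymptotics for a class of non-linear evolution equations, with applications to geometric problems*, Ann. of Math., 118 (1983), pp. 525–571.
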